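# A SHORT PROOF OF THE BAHADUR REPRESENTATION FOR KERNEL QUANTILE REGRESSION IN NONLINEAR STOCHASTIC MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the point-wise Bahadur representation of Zhao and Wu (2006) for the kernel median estimate of a drift function. The model has smooth coefficients and densities, innovations independent of the past, and regressors with summable predictive dependence. Integrating an exponential supermartingale over the threshold locates a sign change of the score, so neither an oscillation bound nor a preliminary rate is needed. For Lipschitz kernels and dependence summable in $\mathcal L^2$, the method also gives the uniform representation. For the scale estimate we recover their remainders when its bandwidth is at most of the order of the drift bandwidth, and we show that in general a further term is needed.

# 1 Introduction

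Let the observations $(X_i,Y_i)$, $1\le i\le n$, come from a stationary process satisfying

$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i,\tag{1}$$

with independent and identically distributed (iid) innovations $\varepsilon_i$. The choice $X_i=Y_{i-1}$ covers threshold and conditionally heteroscedastic autoregressions. When the innovations have heavy tails, it is natural to estimate the drift $\mu$ and the scale $\sigma$ by local medians. These are usually studied through linear approximations of the kind introduced by Bahadur (1966).

For conditional quantiles, such approximations were obtained by Bhattacharya and Gangopadhyay (1990) and Chaudhuri (1991) under independence, and by Honda (2000) and Kong *et al.* (2010) under strong mixing. Zhao and Wu (2006), hereafter ZW, treated (1) under the predictive dependence measures of Wu (2005a). Their principal result, Theorem 1, is a point-wise representation for the drift estimate.

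The proof in ZW rests on a uniform bound for the oscillation of a weighted empirical process. The process is centered two steps back and split into even and odd terms. Its indicators are bracketed on a grid, and Freedman's (1975) inequality is applied to the brackets. The resulting bound is used once to get a rate of convergence, and again to invert an approximate estimating equation. Oscillation bounds also underlie the related results of Wu (2005b), Zhao *et al.* (2014) and Zhai *et al.* (2026).

Our proof uses three observations in place of these steps.

1. The score is monotone. To locate the estimate, it suffices to know the sign of the score at one point on each side of the proposed linear approximation.
2. Every short interval, even a random one, contains a point where the martingale part of the score is small. This follows from Fubini's theorem.
3. Centering given the current regressor leaves a single martingale and a smooth compensator. The dependence of $(X_i)$ then enters only through three kernel averages.

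The ingredients have earlier sources. Arguing from signs goes back to Ghosh (1971), who obtained a remainder $o_{\rm p}(n^{-1/2})$ for sample quantiles; Catoni (2012) combines signs with exponential moments. Integrating an exponential supermartingale is the method of mixtures of Robbins and Siegmund (1970), also familiar from PAC-Bayesian bounds (Catoni, 2007). The centering is that of Koul and Ossiander (1994). From ZW we keep the bias expansion and the projection bound for the regressors, both proved again below. Our contribution is to combine these into a direct proof with the full rate. The only non-elementary inequality quoted is that of von Bahr and Esseen (1965).

Section 2 defines the estimates, Section 3 states the results and Section 4 has two examples. The proof of the main theorem is contained entirely in Section 5.1. Section 5.2 extends it to the scale estimate and to uniform representations.

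# 2 Kernel quantile regression estimates

Let $X_i=G(\mathcal F_i)$, where $\mathcal F_i=(\ldots,\eta_{i-1},\eta_i)$ and the $\eta_i$ are iid. Put $\mathcal G_i=(\mathcal F_{i+1};\varepsilon_i,\varepsilon_{i-1},\ldots)$. Throughout we assume that

$$\varepsilon_i\ \text{ is independent of }\ \mathcal G_{i-1}.\tag{2}$$

ZW phrase their independence assumption in two parts; (2) is the joint form used in the proof of their Proposition 3. It holds for autoregressions, where $\eta_i=\varepsilon_{i-1}$. Note that $X_i$ is $\mathcal G_{i-1}$-measurable and $Y_i$ is $\mathcal G_i$-measurable. We normalize $\varepsilon_0$ to have median $0$ and $|\varepsilon_0|$ to have median $1$.

A *kernel* is a bounded symmetric probability density with bounded support. For a kernel $K$ write $K_b(u)=K(u/b)$ and $\psi_K=\int u^2K(u)du/2$. Given kernels $K,\tilde K$ and bandwidths $b_n,h_n$, define

$$\hat\mu_{b_n}(x)\in\operatorname*{argmin}_\theta\sum_{i=1}^nK_{b_n}(x-X_i)|Y_i-\theta|,\qquad \tilde\mu_{b_n}=2\hat\mu_{b_n}-\hat\mu_{\sqrt2b_n},$$

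$$\hat\sigma_{h_n}(x)\in\operatorname*{argmin}_\theta\sum_{i=1}^n\tilde K_{h_n}(x-X_i)\big||Y_i-\tilde\mu_{b_n}(x)|-\theta\big|.$$

Our results hold for any choice of minimizers. We write $\|\cdot\|_\nu$ for the $\mathcal L^\nu$ norm, $\mathcal P_k=\mathbb E(\cdot|\mathcal F_k)-\mathbb E(\cdot|\mathcal F_{k-1})$, and $\mathcal T_\epsilon$ for the closed $\epsilon$-neighborhood of a set $\mathcal T$.

# 3 Main results

Let $f_X$ and $f_\varepsilon=F_\varepsilon'$ be the densities of $X_0$ and $\varepsilon_0$, and let $f_k(\cdot|\mathcal F_i)$ be the conditional density of $X_{i+k}$ given $\mathcal F_i$. Obtain $\mathcal F_0^*$ from $\mathcal F_0$ by replacing $\eta_0$ with an independent copy $\eta_0'$.

**Condition 1** (Dependence). For some $\nu\in(1,2]$,

$$\Theta(\nu):=\sum_{k=1}^\infty\theta_k(\nu)<\infty,\quad\text{where }\ \theta_k(\nu)=\sup_y\|f_k(y|\mathcal F_0)-f_k(y|\mathcal F_0^*)\|_\nu .$$

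**Condition 2** (Regularity on $\mathcal T$). For some $\epsilon>0$, the functions $\mu,\sigma,f_X$ have bounded fourth derivatives on $\mathcal T_\epsilon$, and $\sigma,f_X$ are bounded away from zero there. The density $f_\varepsilon$ has a bounded third derivative, and $f_\varepsilon(0)>0$.

### 3.1 Point-wise Bahadur representation for $\hat\mu_{b_n}$

Define

$$\rho(x)=\mu''(x)+2\mu'(x)\frac{f_X'(x)}{f_X(x)}-\frac{\mu'(x)}{\sigma(x)}\Big[\frac{f_\varepsilon'(0)}{f_\varepsilon(0)}\mu'(x)+2\sigma'(x)\Big],$$

$$Q_{b_n}(x)=\sum_{i=1}^n(\zeta_i-\mathbb E\zeta_i),\qquad \zeta_i=(1/2-\mathbf 1_{Y_i\le\mu(x)})K_{b_n}(x-X_i).$$

**Theorem 1.** *Assume (2), Condition 1, and Condition 2 on $\{x\}$. If $b_n\to0$ and $nb_n\to\infty$, then*

$$\hat\mu_{b_n}(x)-\mu(x)=\frac{\sigma(x)}{f_X(x)f_\varepsilon(0)}\frac{Q_{b_n}(x)}{nb_n}+\psi_K\rho(x)b_n^2+O_{\rm p}(r_n),\tag{3}$$

*where*

$$r_n=\Big[\frac{\delta_n\log(1/\delta_n)}{nb_n}\Big]^{1/2}+\delta_n^2,\qquad\delta_n=b_n^2+(nb_n)^{-1/2}+n^{1/\nu-1}.$$

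**Remark 1.** Theorem 1 of ZW has $\log n$ in place of $\log(1/\delta_n)$. Since $\delta_n\ge n^{-1/2}$ eventually, it follows from ours. It also assumes that $(\log n)^2/(nb_n)\to0$, that $K$ is Lipschitz and that $f_1(\cdot|\mathcal F_0)$ is bounded near $x$. We need none of these. $\diamondsuit$

### 3.2 Point-wise Bahadur representation for $\hat\sigma_{h_n}$

Let $\kappa_+=f_\varepsilon(1)+f_\varepsilon(-1)$, $\kappa=[f_\varepsilon(1)-f_\varepsilon(-1)]/\kappa_+$ and $T_{b_n}=2Q_{b_n}-2^{-1/2}Q_{\sqrt2b_n}$. Define $W_{h_n}(x)$ like $Q_{b_n}(x)$, but with $\zeta_i=(1/2-\mathbf 1_{|Y_i-\mu(x)|\le\sigma(x)})\tilde K_{h_n}(x-X_i)$. Put

$$\tilde\rho=\sigma''+\kappa\mu''+2(\sigma'+\kappa\mu')\Big(\frac{f_X'}{f_X}-\frac{\sigma'}{\sigma}\Big)-\frac{f_\varepsilon'(1)(\sigma'+\mu')^2-f_\varepsilon'(-1)(\sigma'-\mu')^2}{\kappa_+\sigma}.$$

**Theorem 2.** *In addition to the assumptions of Theorem 1, let $\tilde K$ be Lipschitz, $\kappa_+>0$ and $h_n+(\log n)^2/(nh_n)\to0$. Then*

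$$\hat\sigma_{h_n}(x)-\sigma(x)=\frac{\sigma(x)}{f_X(x)\kappa_+}\frac{W_{h_n}(x)}{nh_n}-\kappa[\tilde\mu_{b_n}(x)-\mu(x)]+\psi_{\tilde K}\tilde\rho(x)h_n^2+O_{\rm p}(\tilde r_n),\tag{4}$$

*where $\tilde r_n=[\tilde\delta_n\log n/(nh_n)]^{1/2}+\tilde\delta_n^2$ and $\tilde\delta_n=\delta_n+h_n^2+(nh_n)^{-1/2}$. Consequently,*

$$\hat\sigma_{h_n}(x)-\sigma(x)=\frac{\sigma(x)}{f_X(x)}\Big[\frac{W_{h_n}(x)}{nh_n\kappa_+}-\frac{\kappa T_{b_n}(x)}{nb_nf_\varepsilon(0)}\Big]+\psi_{\tilde K}\tilde\rho(x)h_n^2+O_{\rm p}(\tilde r_n+|\kappa|r_n).\tag{5}$$

**Remark 2.** ZW state (5) without the term $|\kappa|r_n$. The two statements agree if $\kappa=0$ or $h_n=O(b_n)$. Section 4.2 shows that the term cannot be deleted in general. $\diamondsuit$

### 3.3 Uniform Bahadur representations

**Theorem 3.** *Assume (2), Condition 1 with $\nu=2$, and Condition 2 on $\mathcal T=[-T,T]$. Let $K$ be Lipschitz and $b_n+\log n/(nb_n)\to0$.*

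*(i) Representation (3) holds uniformly on $\mathcal T$ with $r_n$ replaced by*

$$r_n^{\rm unif}=b_n^4+\Big[\frac{b_n\log n}{n}\Big]^{1/2}+\Big[\frac{\log n}{nb_n}\Big]^{3/4}.$$

*(ii) Suppose also that $\tilde K$ is Lipschitz, $\kappa_+>0$ and $h_n+\log n/(nh_n)\to0$. Then (4) and (5) hold uniformly on $\mathcal T$, with $r_n$ replaced by $r_n^{\rm unif}$ and $\tilde\delta_n$ by $b_n^2+h_n^2+[\log n/(n\min(b_n,h_n))]^{1/2}$.*

Part (i) has the remainder of Theorem 3 in ZW, and so does part (ii) when $h_n=O(b_n)$. Their additional summability condition on the derivatives $f_k'(\cdot|\mathcal F_0)$ is not needed.

# 4 Examples

## 4.1 Linear processes

Let $X_i=\sum_{j\ge0}a_j\eta_{i-j}$ with $a_0=1$ and $\sum|a_j|<\infty$. Suppose that $\eta_0\in\mathcal L^2$ has a density with Lipschitz constant $L$. Then $f_k(\cdot|\mathcal F_0)$ is a translate of the density of $\sum_{j<k}a_j\eta_{k-j}$, which is also $L$-Lipschitz. Hence $\theta_k(2)\le L|a_k|\,\|\eta_0-\eta_0'\|_2$, and Condition 1 holds with $\nu=2$. To check the dependence condition of their uniform result, ZW also assume that the density of $\eta_0$ has a bounded second derivative.

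## 4.2 Unequal bandwidths

This example justifies Remark 2 and is not used in the proofs. Let the $X_i$ be iid standard normal and independent of $(\varepsilon_i)$, and let $\mu=0$, $\sigma=1$, $x=0$. Take $f_\varepsilon$ smooth, positive and constant near $0$, with $\kappa\neq0$. Use Lipschitz kernels and the smallest minimizers, with $b_n=n^{-1/2}$, $h_n=n^{-1/5}$ and $\nu=2$. Put $N=nb_n$, so that $\tilde r_n=O(1/N)$. If (5) held with remainder $O_{\rm p}(\tilde r_n)$, comparison with (4) would give

$$D:=\tilde\mu_{b_n}(0)-\frac{T_{b_n}(0)}{Nf_X(0)f_\varepsilon(0)}=O_{\rm p}(1/N).$$

Let $t=N^{-1/3}$ and $\alpha=N^{-1/2}\log N$. Let $\pi$ be the continuous odd map equal to $(1+t)u$ on $[0,\alpha]$, equal to $u$ on $[2\alpha,\infty)$, and linear in between. Replace $Y_i$ by $\pi(Y_i)$ whenever $X_i$ receives positive weight in $\hat\mu_{b_n}(0)$ or $\hat\mu_{\sqrt2b_n}(0)$.

The $\chi^2$ divergence per observation is $O(b_n\alpha t^2)=o(1/n)$, so the law of the sample changes by $o(1)$ in total variation. Signs are preserved, so $T_{b_n}(0)$ is unchanged. Weighted medians commute with $\pi$, and both medians lie in $[-\alpha,\alpha]$ with probability tending to one. On that event $D$ becomes $D+t\tilde\mu_{b_n}(0)$, which must therefore also be $O_{\rm p}(1/N)$.

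It follows that $\tilde\mu_{b_n}(0)=O_{\rm p}(N^{-2/3})$. This is impossible: by Theorem 1 and Lindeberg's theorem, $N^{1/2}\tilde\mu_{b_n}(0)$ has a non-degenerate normal limit.

# 5 Proofs

Write $b=b_n$, $\delta=\delta_n$, $N=nb$ and $K_i=K_b(x-X_i)$. Sums over $i$ run from $1$ to $n$, and $c$ is a constant that may change between occurrences. We take $n$ large, so that only regressors in the region of Condition 2 receive positive weight.

## 5.1 The main theorem

**Lemma 1.** *Let $(\mathcal A_i)$ be a filtration and $B\subset\mathbb R^d$ a bounded box. For $z\in B$ let $\xi_i(z)$ be $\mathcal A_i$-measurable with $|\xi_i(z)|\le c$. Suppose that*

$$M(z)=\sum_i\{\xi_i(z)-\mathbb E[\xi_i(z)|\mathcal A_{i-1}]\},\qquad V(z)=\sum_i\mathbb E[\xi_i^2(z)|\mathcal A_{i-1}]$$

*are jointly measurable in $z$ and the outcome. For each constant $\lambda\in(0,1/c]$ there is a random variable $U>0$ with $\mathbb EU\le2|B|$ such that every box $J\subset B$ of volume $|J|>0$ contains a point $z$ with*

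$$|M(z)|\le\lambda V(z)+\lambda^{-1}\log(U/|J|).$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, and $1+v\le e^v$,

$$\mathbb E(e^{\pm\lambda\xi_i}|\mathcal A_{i-1})\le\exp\{\pm\lambda\mathbb E(\xi_i|\mathcal A_{i-1})+\lambda^2\mathbb E(\xi_i^2|\mathcal A_{i-1})\}.$$

Successive conditioning gives $\mathbb Ee^{\pm\lambda M(z)-\lambda^2V(z)}\le1$. By Fubini's theorem, $U=\int_Be^{\lambda|M(z)|-\lambda^2V(z)}dz$ has mean at most $2|B|$. At some point of $J$ the integrand is at most its average over $J$, hence at most $U/|J|$. $\diamondsuit$

The last step is deterministic, so $J$ may depend on the data.

**Lemma 2.** *Under the assumptions of Theorem 1, let $I_n(y)=\sum_i[f_1(y|\mathcal F_{i-1})-f_X(y)]$.*

*(i) For almost every $y$, $\|I_n(y)\|_\nu\le(2n)^{1/\nu}\Theta(\nu)$.*

*(ii) If $\phi$ has a bounded second derivative near $x$, then $\sum_iK_i\phi(X_i)=N[\phi(x)f_X(x)+O_{\rm p}(\delta)]$.*

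*Proof.* (i) Write $I_n(y)=\sum_{k\ge1}\sum_i\mathcal P_{i-k}f_1(y|\mathcal F_{i-1})$. For fixed $k$ the summands are martingale differences, each distributed as

$$\mathcal P_0f_1(y|\mathcal F_{k-1})=\mathbb E[f_k(y|\mathcal F_0)-f_k(y|\mathcal F_0^*)\,|\,\mathcal F_0].$$

This has norm at most $\theta_k(\nu)$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum D_i|^\nu\le2\sum\mathbb E|D_i|^\nu$ for martingale differences $D_i$ and $1\le\nu\le2$. Apply it for each $k$ and add the norms.

(ii) With $g(y)=K_b(x-y)\phi(y)$,

$$\sum_ig(X_i)=n\int gf_X+\sum_i\{g(X_i)-\mathbb E[g(X_i)|\mathcal F_{i-1}]\}+\int gI_n.\tag{6}$$

The first term is $N[\phi(x)f_X(x)+O(b^2)]$, because $K$ is symmetric. The second is a martingale with variance at most $n\int g^2f_X=O(N)$. By (i), the third has $\mathcal L^1$ norm $O(bn^{1/\nu})$. $\diamondsuit$

*Proof of Theorem 1.* Put

$$\gamma=\frac{f_X(x)f_\varepsilon(0)}{\sigma(x)},\qquad\Psi(s)=\sum_iK_i[\mathbf 1_{Y_i\le\mu(x)+s}-1/2],\qquad Z=-\frac{\Psi(0)}{\gamma N}.$$

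The convex function $s\mapsto\sum_iK_i|Y_i-\mu(x)-s|$ has right derivative $2\Psi(s)$. Therefore

$$\Psi(s_-)<0<\Psi(s_+)\quad\text{implies}\quad s_-\le\hat\mu_b(x)-\mu(x)\le s_+.\tag{7}$$

By (2), $\mathbb P(Y_i\le\mu(x)+s\,|\,\mathcal G_{i-1})=p(s,X_i)$, where $p(s,y)=F_\varepsilon([\mu(x)+s-\mu(y)]/\sigma(y))$.

*Step 1: the leading term.* The function $a(y)=[\mu(x)-\mu(y)]/\sigma(y)$ satisfies $a=0$, $a'=-\mu'/\sigma$ and $a''=-\mu''/\sigma+2\mu'\sigma'/\sigma^2$ at $x$. So $w(y)=f_X(y)[F_\varepsilon(a(y))-1/2]$ has $w(x)=0$ and $w''(x)=-\gamma\rho(x)$, and its fourth derivative is bounded near $x$. Thus

$$\mathbb E\Psi(0)=N\int K(u)w(x-bu)du=-N[\gamma\psi_K\rho(x)b^2+O(b^4)].$$

Since $Q_b(x)=\mathbb E\Psi(0)-\Psi(0)$, the two leading terms of (3) add up to $Z+O(b^4)$. It remains to show that $\hat\mu_b(x)-\mu(x)-Z=O_{\rm p}(r_n)$.

We also have $Z=O_{\rm p}(\delta)$. Indeed,

$$\Psi(0)=\sum_iK_i[\mathbf 1_{Y_i\le\mu(x)}-p(0,X_i)]+\sum_iK_i[p(0,X_i)-1/2].\tag{8}$$

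The first sum is a martingale with variance $O(N)$, and the second is $O_{\rm p}(N\delta)$ by Lemma 2(ii). Hence $S=[Z-\delta,Z+\delta]$ lies in $[-1,1]$ with probability tending to one, and we work on that event.

*Step 2: the compensator.* Let $H(s)=\sum_iK_i[p(s,X_i)-p(0,X_i)]$. Apply Taylor's formula in $s$, and then Lemma 2(ii) with $\phi=\partial_sp(0,\cdot)$ and with $\phi=1$. Uniformly in $s\in S$,

$$H(s)=s\sum_iK_i\,\partial_sp(0,X_i)+O\Big(s^2\sum_iK_i\Big)=\gamma Ns+O_{\rm p}(N\delta^2).\tag{9}$$

*Step 3: a good point in every short interval.* Apply Lemma 1 on $B=[-1,1]$, with the filtration $(\mathcal G_i)$ and

$$\xi_i(s)=K_i[\mathbf 1_{Y_i\le\mu(x)+s}-\mathbf 1_{Y_i\le\mu(x)}],\qquad\lambda=\Big[\frac{\log(1/\delta)}{N\delta}\Big]^{1/2}.$$

Since $N\delta^2\ge1$, we have $\lambda^2\le\delta\log(1/\delta)\to0$. Thus $\lambda$ is admissible, and $r_n=\lambda\delta+\delta^2=o(\delta)$.

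Here $M(s)=\Psi(s)-\Psi(0)-H(s)$. All the $\xi_i(s)$ have the sign of $s$, so $V(s)\le c|H(s)|=O_{\rm p}(N\delta)$ on $S$. Every interval of length $\delta^2$ in $S$ therefore contains a point at which

$$|M(s)|\le\lambda\sup_SV+\lambda^{-1}\log^+(U/\delta^2)=O_{\rm p}(\lambda N\delta).$$

Now $\Psi(s)=\gamma N(s-Z)+[H(s)-\gamma Ns]+M(s)$. By (9) there is a single random variable $R=O_{\rm p}(r_n)$ such that every interval of length $\delta^2$ in $S$ contains a point $s$ with

$$\Big|\frac{\Psi(s)}{\gamma N}-(s-Z)\Big|<R.\tag{10}$$

*Step 4: the signs.* With probability tending to one, $R+\delta^2\le\delta$. Then (10) gives a point of $[Z+R,Z+R+\delta^2]$ where $\Psi>0$, and a point of $[Z-R-\delta^2,Z-R]$ where $\Psi<0$. By (7),

$$|\hat\mu_b(x)-\mu(x)-Z|\le R+\delta^2=O_{\rm p}(r_n).\qquad\diamondsuit$$

## 5.2 The scale estimate and uniformity

For these results we pass from good points to all points.

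**Lemma 3.** *In Lemma 1 let $B$ and $c$ be independent of $n$, and let $B_n\subset B$. Suppose that, for each $z\in B_n$ and each sign, $B$ contains a cube of side $n^{-2}$ on which*

$$\pm[M(\cdot)-M(z)]\ge-c\quad\text{and}\quad V(\cdot)\le V(z)+c.$$

*If $\sup_{B_n}V=O_{\rm p}(v_n)$ and $v_n/\log n\to\infty$, then $\sup_{B_n}|M|=O_{\rm p}[(v_n\log n)^{1/2}]$.*

*Proof.* Lemma 1, applied to the two cubes, gives $|M(z)|\le c+\lambda[V(z)+c]+\lambda^{-1}\log(Un^{2d})$ for all $z\in B_n$. Take $\lambda=(\log n/v_n)^{1/2}$. $\diamondsuit$

We treat two cases together. In the *point-wise case*, $\mathcal T=\{x\}$, $\delta=\delta_n$ and $(\log n)^2/N\to0$. In the *uniform case*, $\mathcal T=[-T,T]$, $\nu=2$, $\delta=b^2+(\log n/N)^{1/2}$ and $\log n/N\to0$. In both, $b\to0$, $K$ is Lipschitz, Conditions 1 and 2 hold, and $N\delta/\log n\to\infty$. All order symbols are now uniform in $x\in\mathcal T$.

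For $j=0,\pm1$ put $q_j=\mu+j\sigma$, $\gamma_j=f_Xf_\varepsilon(j)/\sigma$ and

$$\Psi_j(s)=\sum_iK_i[\mathbf 1_{Y_i\le q_j(x)+s}-F_\varepsilon(j)],\qquad p_j(s,y)=F_\varepsilon\Big(j+\frac{q_j(x)+s-q_j(y)}{\sigma(y)}\Big),$$

$$\beta_j=\frac{f_X}{\sigma}\Big\{f_\varepsilon(j)\Big[q_j''+2q_j'\Big(\frac{f_X'}{f_X}-\frac{\sigma'}{\sigma}\Big)\Big]-\frac{f_\varepsilon'(j)(q_j')^2}{\sigma}\Big\}.$$

**Proposition 1.** *In either case:*

*(i) $\mathbb E\Psi_j(0)=-N[\psi_K\beta_jb^2+O(b^4)]$ and $\Psi_j(0)=O_{\rm p}(N\delta)$.*

*(ii) If $\delta\le d_n\to0$ and $\ell=O_{\rm p}(d_n)$, then*

$$\sup_{|s|\le\ell}|\Psi_j(s)-\Psi_j(0)-N\gamma_js|=O_{\rm p}[(Nd_n\log n)^{1/2}+Nd_n^2].$$

*Proof.* The mean is computed as in Step 1, since $f_X(y)[p_j(0,y)-F_\varepsilon(j)]$ vanishes at $y=x$ and has second derivative $-\beta_j$ there.

We next show that Lemma 2(ii) remains valid in the uniform case for $\phi=1$, $p_j(0,\cdot)$ and $\partial_sp_j(0,\cdot)$. By Lemma 2(i) and the Cauchy–Schwarz inequality,

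$$\sup_{x\in\mathcal T}\int_{|y-x|\le cb}|I_n(y)|dy\le\Big(2cb\int_{\mathcal T_\epsilon}I_n^2\Big)^{1/2}=O_{\rm p}(N^{1/2}).$$

This bounds the last term of (6). It also shows that the martingale in (6) has $V=\int g^2(nf_X+I_n)=O_{\rm p}(N)$. As $g$ is Lipschitz in $x$ with constant $O(1/b)$, moving $x$ by $n^{-2}$ changes $M$ and $V$ by $O(1/N)$. Lemma 3 then bounds this martingale by $O_{\rm p}[(N\log n)^{1/2}]=O_{\rm p}(N\delta)$, as required.

Now consider, with the filtration $(\mathcal G_i)$, the two families

$$\xi_i(x,v)=K_i\mathbf 1_{Y_i\le v},\qquad\xi_i(x,u,v)=K_i(\mathbf 1_{Y_i\le v}-\mathbf 1_{Y_i\le u}),$$

where $x\in\mathcal T_{\epsilon/2}$ and $u,v$ range over a large fixed interval. Moving any coordinate by at most $n^{-2}$ changes $V$ and $\sum_i\mathbb E(\xi_i|\mathcal G_{i-1})$ by $O(1/N)$. The sum $\sum_i\xi_i$ changes by $O(1/N)$ under such a move of $x$, and it is monotone in $u$ and in $v$. So suitably oriented cubes with a vertex at $z$ satisfy the hypothesis of Lemma 3.

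For the first family, $V\le c\sum_iK_i=O_{\rm p}(N)$. In the uniform case, the martingale part of $\Psi_j(0)$ is thus $O_{\rm p}[(N\log n)^{1/2}]$. In the point-wise case it is $O_{\rm p}(N^{1/2})$, by its variance. The decomposition (8), with $p_j$ in place of $p$, completes (i).

For the second family take $u=q_j(x)$ and $v=u+s$, where $|s|\le Cd_n$ and $C$ is fixed. Then $V\le c|s|\sum_iK_i=O_{\rm p}(Nd_n)$. So the martingale part of $\Psi_j(s)-\Psi_j(0)$ is $O_{\rm p}[(Nd_n\log n)^{1/2}]$. Its compensator is $N\gamma_js+O_{\rm p}(Nd_n^2)$, as in (9). Since $\limsup_n\mathbb P(\ell>Cd_n)\to0$ as $C\to\infty$, (ii) follows. $\diamondsuit$

*Proof of Theorem 3(i).* Use Proposition 1 with $j=0$ and $d_n=\delta$, noting that $\beta_0=\gamma\rho$. It gives (10) for all $x\in\mathcal T$ and $s\in S$, with

$$R=O_{\rm p}[(\delta\log n/N)^{1/2}+\delta^2].$$

This is both $O_{\rm p}(r_n^{\rm unif})$ and $o_{\rm p}(\delta)$. By (7) with $s_\pm=Z\pm R$, we get $|\hat\mu_b(x)-\mu(x)-Z|\le R$ on $\mathcal T$ with probability tending to one. Proposition 1(i) identifies $Z$ with the leading terms of (3), up to $O(b^4)$. $\diamondsuit$

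*Proof of Theorems 2 and 3(ii).* By the results for the drift, $m=\tilde\mu_{b_n}(x)-\mu(x)=O_{\rm p}(\tilde\delta_n)$. Apply Proposition 1 with the kernel $\tilde K$, the bandwidth $h_n$, $N=nh_n$ and $d_n=\tilde\delta_n$.

Since $F_\varepsilon(1)-F_\varepsilon(-1)=1/2$, the criterion defining $\hat\sigma_{h_n}(x)$ has right derivative $2\Phi(m,t)$ at $\sigma(x)+t>0$, where

$$\Phi(m,t)=\Psi_1(m+t)-\Psi_{-1}((m-t)-).$$

The bound in Proposition 1(ii) passes to left limits. Put $\Gamma=\gamma_1+\gamma_{-1}=\kappa_+f_X/\sigma$. Then $\gamma_1-\gamma_{-1}=\kappa\Gamma$ and $\beta_1-\beta_{-1}=\Gamma\tilde\rho$. Hence, uniformly over $|t|\le\ell$ for any $\ell=O_{\rm p}(\tilde\delta_n)$,

$$\frac{\Phi(m,t)}{N\Gamma}=t-\tilde Z+O_{\rm p}(\tilde r_n),\qquad\text{where }\ \tilde Z=-\frac{\Phi(0,0)}{N\Gamma}-\kappa m=O_{\rm p}(\tilde\delta_n).$$

As $\tilde r_n=o(\tilde\delta_n)$, the sign argument (7) gives $\hat\sigma_{h_n}(x)-\sigma(x)=\tilde Z+O_{\rm p}(\tilde r_n)$. By Proposition 1(i),

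$$-\Phi(0,0)=W_{h_n}(x)+N[\Gamma\psi_{\tilde K}\tilde\rho(x)h_n^2+O(h_n^4)],$$

which proves (4). Finally, insert (3) at the bandwidths $b_n$ and $\sqrt2b_n$ into $m$. The bias terms cancel, and (5) follows. $\diamondsuit$
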